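\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Positive Alexander--Hirschowitz Theorem and Exact Maximum Likelihood Thresholds in Compositional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ahn introduced an exponential family for compositional data whose log-densities are, in suitable coordinates, the polynomials of degree at most $m$ on the $d$-dimensional simplex. They left the estimation of its parameters open. We determine, for all $d$ and $m$, exactly how many observations the maximum likelihood estimator needs in order to exist. It exists with positive probability if and only if $n\ge\binom{d+\lfloor m/2\rfloor}{d}$. For $m\neq3$ it exists almost surely if and only if $n$ is at least the generic Waring rank of forms of degree $m$ in $d+1$ variables; for $m=3$ the threshold is $d+1$. The main step is a positive version of the Alexander--Hirschowitz theorem. If $m\ge4$ and $n(d+1)<\binom{d+m}{d}$, then, with two classical exceptions, there is a nonempty open set of $n$-point configurations each of which is the exact zero set of a nonnegative polynomial of degree at most $m$. Thus nonnegative polynomials attain the bound given by counting parameters, far beyond the range of sums of squares. The proof rests on a deformation theorem that moves the solitary nodes of a real hypersurface into general position.
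\end{abstract}

\section{Introduction}

A composition records how a whole is shared among $d+1$ parts, for instance how the reads of a microbiome sample are shared among taxa. Dropping the last part, we write its sample space as
\[
\Delta^d=\{x\in\R^d:\ x^{(1)},\dots,x^{(d)}\ge0,\ \ x^{(1)}+\dots+x^{(d)}\le1\}.
\]
Log-ratio models \citep{aitchison} live on the interior of $\Delta^d$. In order to include the boundary, \citet{liahn} identify the simplex with the quotient of the sphere $\mathbb S^d$ by the coordinate reflections, and build reproducing kernels $\omega_m$ from invariant spherical harmonics. These kernels generate the \emph{compositional exponential family} of degree $m$, with densities proportional to
\begin{equation}\label{eq:family}
\exp\{\theta(z_1^2,\dots,z_{d+1}^2)\},\qquad z\in\mathbb S^d_{\ge0},
\end{equation}
where $\theta$ is a form of degree $m$. Li and Ahn leave the estimation of $\theta$ as a problem and suggest maximum likelihood as a first approach. This paper finds the sample sizes at which that approach becomes possible.

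\subsection{Methodological Motivation}

The family \eqref{eq:family} has $N-1$ parameters, where
\[
N=\binom{d+m}{d}.
\]
With many parts, $N$ easily exceeds the sample size, and the likelihood may have no maximum. The same difficulty arises when the kernel mean is used in place of the ordinary mean, as Li and Ahn advocate: the maximum likelihood estimator (MLE) exists exactly when the empirical kernel mean is the kernel mean of a member of the family.

The least sample size at which the MLE exists almost surely is called the \emph{maximum likelihood threshold}. The least size at which it exists with positive probability is the \emph{weak} threshold. Both have been studied extensively for Gaussian graphical models \citep{uhler,gs}. There the threshold is bounded above by an algebraic invariant, the generic completion rank. \citet{bs} showed that the two can be far apart, whereas generic linear concentration models follow the dimension count \citep{bgt}. For \eqref{eq:family}, the corresponding invariant is the generic Waring rank, the number of $m$-th powers of linear forms needed to write a general complex form. The question is whether this bound is attained.

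\subsection{Contributions of the Present Work}

The paper makes three contributions. First, we find both thresholds for every $d,m\ge1$. Put
\begin{equation}\label{eq:rs}
s(d,m)=\binom{d+\lfloor m/2\rfloor}{d},\qquad
r(d,m)=\begin{cases}
d+1,& m=2,3,\\
\binom{d+2}{2},& m=4\text{ and }d=2,3,4,\\
\lceil N/(d+1)\rceil,&\text{otherwise}.
\end{cases}
\end{equation}
Theorem \ref{thm:mlt} shows that the weak threshold is $s(d,m)$ and the threshold is $r(d,m)$. The latter equals the generic Waring rank in every degree $m\ne3$. For the quartic family on $100$ parts, for example, the two thresholds are $5050$ and $44213$.

Second, we prove the statement in real algebraic geometry on which this depends. An interior zero of a nonnegative polynomial is a singular point, and so imposes $d+1$ linear conditions. For $m\ge4$, Theorem \ref{thm:pah} shows that whenever $n$ such zeros impose fewer than $N$ conditions, a nonempty open set of $n$-point configurations consists of exact zero sets of nonnegative polynomials. There are two exceptions, both classical. Nonnegativity can be required on any compact set with interior, and on all of $\R^d$ when $m$ is even. As a consequence, for $m\ge4$ every proper secant variety of the Veronese variety is the Zariski closure of a set of boundary points of the moment cone.

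Third, we prove a deformation theorem for real hypersurfaces (Theorem \ref{thm:move}). In the same range, if any \emph{two} of $n$ solitary nodes can be moved freely to first order, then after a small deformation \emph{all} of them can be moved freely.

\subsection{Why Are Squares and Parameter Counts Not Enough?}

Fewer than $s(d,m)$ points always lie in the zero set of a square. For even $m$, \citet{bik} show that up to $s(d,m)-d-1$ general points form the exact zero set of a sum of squares, and they compute the dimension of the corresponding face of the nonnegative cone. Their argument develops the perturbation method of Hilbert, as presented by \citet{reznick}. However, no nonzero sum of squares vanishes at $s(d,m)$ general points. Nonnegative polynomials with many more zeros are well known \citep{clr}, but their zeros lie in special position, for instance on a grid, and so form events of probability zero.

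In the other direction, the theorem of \citet{ah} bounds the number of general singular points of any polynomial; see \citet{dds} for its use in the moment problem. It gives no information on signs. To our knowledge, these were the best bounds available for general $d$ and $m$. The ratio $r/s$ between them has order $d^{\lceil m/2\rceil-1}$ for fixed $m\ge4$, and tends to $2^d/(d+1)$ for fixed $d$ as $m\to\infty$.

\subsection{Why Solitary Nodes?}

Our plan is to start from zeros on a grid and deform them into general position. The obstacle is that the hypersurfaces with $n$ nodes may form several families, and ours may lie in a family whose nodes always stay special. For irreducible plane curves the theorem of \citet{harris} says that there is only one family. Already for quartic surfaces there can be more (Remark \ref{rem:trope}).

The zeros we use are \emph{solitary} nodes, meaning that their Hessians are positive definite. These Hessians define a Euclidean metric on the space of configurations, and the spectral theorem becomes available. We use it to show that a family with special nodes would force the general hypersurface with $n$ general singular points to be singular along a curve. A theorem of \citet{ballico} excludes this. The principle that an infinitesimal degeneracy produces a positive-dimensional singular locus goes back to Terracini and was developed by \citet{cc} for general points. Here the degeneracy is only known along a special locus, and it has to be carried from there to general points.

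\subsection{Structure of the Paper}

\begin{itemize}
\item Section \ref{sec:found} translates existence of the MLE into a question on zeros of nonnegative polynomials, and states the two interpolation theorems that we use.
\item Section \ref{sec:move} proves the deformation theorem.
\item Section \ref{sec:pah} combines it with explicit starting polynomials to prove the positive Alexander--Hirschowitz theorem. A count and eight small cases are deferred to Appendix \ref{app}.
\item Section \ref{sec:app} gives the applications to maximum likelihood and to moment problems.
\end{itemize}

\section{Geometric Foundations of the Likelihood Problem}\label{sec:found}

Throughout, $V$ is the $N$-dimensional space of real polynomials of degree at most $m$ on $\R^d$.

\subsection{Likelihood, Kernel Means and Nonnegative Polynomials}

The map $z\mapsto(z_1^2,\dots,z_d^2)$ is a homeomorphism from $\mathbb S^d_{\ge0}$ to $\Delta^d$ and a diffeomorphism between their interiors. It identifies the exponents in \eqref{eq:family} with $V$, and carries surface measure to a finite measure $\sigma$ with support $\Delta^d$. We use these coordinates from now on. The normalized log-likelihood of a sample $x_1,\dots,x_n\in\Delta^d$ is
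\[
\ell(\theta)=\frac1n\sum_{i=1}^n\theta(x_i)-\log\int e^{\theta}\,d\sigma .
\]
It is strictly concave on $V$ modulo constants. Its critical points are characterized by $\mathbb E_\theta f=\frac1n\sum_if(x_i)$ for all $f\in V$, that is, by $\mathbb E_\theta\,\omega_m(x,\cdot)=\frac1n\sum_i\omega_m(x_i,\cdot)$. The following is a form of the classical existence criterion \citep{bn}.

\begin{proposition}\label{prop:mle}
The MLE fails to exist if and only if some nonzero $p\in V$ is nonnegative on $\Delta^d$ and vanishes on the sample. The samples for which it fails form a closed subset of $(\Delta^d)^n$.
\end{proposition}

\begin{proof}
If such a $p$ exists, then $\ell(\theta-p)>\ell(\theta)$ for all $\theta$. Suppose none exists, and let $\theta$ be nonconstant. Then $\max_{\Delta^d}\theta-\theta$ does not vanish on the whole sample, so
\[
\lim_{t\to\infty}\frac{\ell(t\theta)}t=\frac1n\sum_i\theta(x_i)-\max_{\Delta^d}\theta<0 .
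\]
Modulo constants, the closed convex set $\{\ell\ge\ell(0)\}$ therefore contains no ray from the origin. It is compact, and $\ell$ attains its maximum. The last assertion follows by normalizing $p$ to lie on the unit sphere of $V$ and passing to a convergent subsequence.
\end{proof}

\subsection{Recollection of Basic Facts from Polynomial Interpolation}

A point $x$ is a \emph{singular point} of $g\in V$ if $g(x)=0$ and $\nabla g(x)=0$. A \emph{configuration} is a tuple $X=(x_1,\dots,x_n)\in\R^{nd}$ of distinct points of $\R^d$. Write
\[
I_X=\{g\in V: g(x_i)=0\text{ for all }i\},\qquad
L_X=\{g\in I_X:\nabla g(x_i)=0\text{ for all }i\}.
\]
We call $X$ \emph{free} if the $n(d+1)$ conditions defining $L_X$ are linearly independent. The word ``general'' means ``outside a proper algebraic subset''.

\begin{theorem}[\citealp{ah}]\label{thm:ah}
Let $m\ge4$. For general $X$ we have $\dim L_X=\max\{0,N-n(d+1)\}$, unless $(d,m,n)$ is $(2,4,5)$, $(3,4,9)$ or $(4,4,14)$. In those cases $L_X$ is spanned by the square of a quadric.
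\end{theorem}

Sections \ref{sec:move} and \ref{sec:pah} concern the following range.

\begin{assumption}\label{ass}
We have $d\ge2$, $m\ge4$, $n\ge1$ and $e:=N-n(d+1)\ge1$. Moreover, $(d,m,n)$ is neither $(2,6,9)$ nor $(3,4,8)$.
\end{assumption}

The next result is Theorem 1.1 of \citet{ballico}. See also \citet{mella} and the discussion after Theorem 1.2 in \citet{cov}.

\begin{theorem}\label{thm:ballico}
Under Assumption \ref{ass}, a general hypersurface of degree $m$ in $\mathbb P^d_{\C}$ that is singular at $n$ general points has no other singular point.
\end{theorem}

We need the following real consequence. Let
\[
\mathcal W=\{(X,q): X\text{ is free and }q\in L_X\}.
\]

\begin{lemma}\label{lem:input}
Under Assumption \ref{ass}, the free configurations are open and dense in $\R^{nd}$, and $\mathcal W$ is a submanifold of $\R^{nd}\times V$ of dimension $nd+e$. Every nonempty open subset of $\mathcal W$ contains a pair $(X,q)$ such that $q$ has only finitely many singular points.
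\end{lemma}

\begin{proof}
The exceptions in Theorem \ref{thm:ah} have $e\le0$. So the free configurations form a nonempty Zariski open set, over which $\mathcal W$ is a vector bundle of rank $e$. Its complexification is smooth and irreducible, so a nonempty open set of real points is Zariski dense in it. The pairs for which the homogenization of $q$ has infinitely many singular points in $\mathbb P^d_\C$ form a Zariski closed subset, by semicontinuity of fiber dimension. This subset is proper by Theorem \ref{thm:ballico}.
\end{proof}

\section{Moving Solitary Nodes into General Position}\label{sec:move}

\subsection{The Node Map}\label{sec:nodemap}

A singular point of $p$ is a \emph{solitary node} if the Hessian $\nabla^2p$ is positive definite there. Suppose that $p$ has solitary nodes at the points of $X$, and that the evaluations at these points are linearly independent on $V$.

By the implicit function theorem, each $g\in V$ near $p$ has a unique critical point $x_i(g)$ near $x_i$. It depends smoothly on $g$, and the critical value $g(x_i(g))$ has differential $h\mapsto h(x_i(g))$. Hence
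\[
\mathcal S=\{g\text{ near }p:\ g(x_i(g))=0\text{ for all }i\}
\]
is a manifold of dimension $N-n$. Define the \emph{node map} $\tau:\mathcal S\to\R^{nd}$ by $\tau(g)=(x_i(g))_i$. The tangent space of $\mathcal S$ at $g$ is $I_{\tau(g)}$. Differentiating $\nabla g(x_i(g))=0$ gives
\begin{equation}\label{eq:dtau}
d\tau_g(h)=-\big(\nabla^2g(x_i)^{-1}\nabla h(x_i)\big)_{i=1}^n,\qquad x_i=x_i(g).
\end{equation}
The kernel of $d\tau_g$ is $L_{\tau(g)}$. So $\tau$ is a submersion at $g$ exactly when $\tau(g)$ is free.

\begin{definition}
A configuration $X$ is \emph{pairwise free} if the evaluations at all $n$ points, together with the first partial derivatives at any set of at most two of the points, are linearly independent on $V$.
\end{definition}

This is an open condition. It involves only $n+2d$ functionals at a time, and is easy to check in examples.

\begin{theorem}\label{thm:move}
Suppose Assumption \ref{ass} holds, and let $p\in V$ have solitary nodes at the $n$ points of a pairwise free configuration. Then every neighborhood of $p$ in $\mathcal S$ contains a polynomial $g$ for which $\tau(g)$ is free.
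\end{theorem}

The proof occupies the rest of this section. We argue by contradiction. After shrinking $\mathcal S$, assume that every $\tau(g)$ is pairwise free but not free, and that the Hessians of $g$ at its points are positive definite. In particular $n\ge3$.

\subsection{Relative Hessians and Their Eigenvalues}

Let $nd-j$ be the maximal rank of $d\tau$ on $\mathcal S$, so that $j\ge1$. Apply the constant rank theorem at a point of maximal rank. It gives a submanifold $Z\subset\R^{nd}$ of codimension $j$ and a smooth map $X\mapsto p_X$ from $Z$ to $\mathcal S$ with $\tau(p_X)=X$, such that the tangent space $E_X$ of $Z$ satisfies
\begin{equation}\label{eq:E}
E_X=d\tau_{p_X}(I_X),\qquad\text{and}\qquad\dim L_X=e+j .
\end{equation}
We replace $Z$ by a relatively compact open subset, so that the constants below are uniform.

A vector $u\in\R^{nd}$ consists of \emph{blocks} $u_1,\dots,u_n\in\R^d$. By \eqref{eq:dtau} and pairwise freeness,
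\begin{equation}\label{eq:onto}
E_X\to\R^d\times\R^d,\quad u\mapsto(u_a,u_b),\qquad\text{is onto for all }a\ne b.
\end{equation}
For $X\in Z$, give $\R^{nd}$ the inner product
\[
\langle u,v\rangle=\sum_iu_i^\top\nabla^2p_X(x_i)\,v_i .
\]
Norms and orthogonality refer to this inner product. Let $R_X=E_X^\perp$, a space of dimension $j$. By \eqref{eq:onto}, no nonzero vector of $R_X$ is supported in a single block. Let $P_E$, $P_R$ and $P_i$ be the orthogonal projections onto $E_X$, onto $R_X$ and onto the $i$-th block.

By \eqref{eq:E}, the set $W=\{(X,q):X\in Z,\ q\in L_X\}$ is a smooth vector bundle over $Z$. Its tangent space at $(X,q)$ is
\begin{equation}\label{eq:TW}
\{(u,\dot q)\in E_X\times I_X:\ \nabla\dot q(x_i)=-\nabla^2q(x_i)\,u_i\text{ for all }i\}.
\end{equation}
Indeed, differentiating $q(x_i)=0$ and $\nabla q(x_i)=0$ shows that the tangent space is contained in \eqref{eq:TW}, whose dimension is at most $\dim E_X+\dim L_X=\dim W$.

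For $(X,q)\in W$, define the \emph{relative Hessian} $B=B(X,q)$ on $\R^{nd}$ by
\[
(Bu)_i=\nabla^2p_X(x_i)^{-1}\nabla^2q(x_i)\,u_i .
\]
For $v\in E_X$, let $D_vp\in V$ be the derivative of $X\mapsto p_X$ in the direction $v$.

\begin{lemma}\label{lem:B}
The operator $B$ is self-adjoint and commutes with $P_E$, $P_R$ and every $P_i$. For $u\in E_X$, the vector
\[
\hat u=(u,\ D_{Bu}p)
\]
is tangent to $W$ at $(X,q)$.
\end{lemma}

\begin{proof}
By its definition, $B$ is self-adjoint and block diagonal. Given $u\in E_X$, choose $\dot q$ with $(u,\dot q)$ tangent to $W$. By \eqref{eq:dtau} and \eqref{eq:TW}, we have $Bu=d\tau_{p_X}(\dot q)\in E_X$. So $B$ preserves $E_X$, and hence also $R_X$.

For $v\in E_X$, the vector $(v,D_vp)$ is tangent to $W$ at $(X,p_X)$. Thus $D_vp\in I_X$ and $\nabla(D_vp)(x_i)=-\nabla^2p_X(x_i)v_i$. Taking $v=Bu$ shows that $\hat u$ belongs to \eqref{eq:TW}.
\end{proof}

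Let $W^\circ\subset W$ be the set of points near which the number of distinct eigenvalues of $B|_{R_X}$ is constant. That number is bounded and lower semicontinuous, so $W^\circ$ is open and dense. Locally on $W^\circ$, the eigenvalues and eigenprojections of $B|_{R_X}$ are smooth.

The next estimate is the central point of the proof. An eigenvalue of $B|_{R_X}$ can be read off at more than one node, so we may always compute its derivative at a node that stands still. A similar mechanism appears in the classical proof that a multiple principal curvature is constant along its own principal directions.

\begin{lemma}\label{lem:eig}
There is a constant $C$ with the following property. Let $\lambda$ be an eigenvalue function of $B|_{R_X}$ near a point of $W^\circ$. If $u\in E_X$ satisfies $Bu=\nu u$ at that point, then
\[
|d\lambda(\hat u)|\le C\,|\nu-\lambda|\,\norm u .
\]
\end{lemma}

\begin{proof}
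Choose a smooth nonzero eigenvector $v\in R_X$ for $\lambda$ near the given point. At that point it has two nonzero blocks $v_a$ and $v_b$.

By \eqref{eq:onto} there is $u'\in E_X$ with $u'_a=0$, $u'_b=u_b$ and $\norm{u'}\le C_1\norm u$, where $C_1$ is uniform over $Z$. The orthogonal projection onto $\ker(B-\nu)$ is a polynomial in $B$. It is therefore block diagonal and preserves $E_X$, and it fixes each block of $u$. Applying it to $u'$, we may assume in addition that $Bu'=\nu u'$. Then $u''=u-u'$ satisfies $Bu''=\nu u''$ and $u''_b=0$. Since $\hat u$ is linear in $u$, and $a$ and $b$ play the same role, it suffices to treat the case $u_a=0$.

The identity
\[
\big(\nabla^2q(x_a)-\lambda\,\nabla^2p_X(x_a)\big)v_a=0
\]
holds near the given point of $W$. Differentiate it along $\hat u=(u,\nu D_up)$ and multiply on the left by $v_a^\top$. The term containing the derivative of $v_a$ vanishes, because the matrix in parentheses is symmetric. No third derivatives appear, because $u_a=0$. What remains is
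\[
d\lambda(\hat u)\;v_a^\top\nabla^2p_X(x_a)v_a=(\nu-\lambda)\;v_a^\top\nabla^2(D_up)(x_a)\,v_a .
\]
The matrix $\nabla^2p_X(x_a)$ is uniformly positive definite, and $\nabla^2(D_up)(x_a)=O(\norm u)$ uniformly. Since $v_a\neq0$, the estimate follows.
\end{proof}

\subsection{Curves of Singular Points}

Fix $(X_0,q_0)\in W$ at which $\kappa=\dim\ker B|_{R_{X_0}}$ is positive. Choose $\delta>0$ and a neighborhood $W_0$ of this point on which exactly $\kappa$ eigenvalues of $B|_{R_X}$, counted with multiplicity, lie in $(-\delta,\delta)$, and none equals $\pm\delta$. Call these the \emph{small} eigenvalues. Let $\Pi$ be the orthogonal projection of $\R^{nd}$ onto the sum of their eigenspaces in $R_X$. Both $\Pi$ and
\[
\mu=\operatorname{tr}(B^2\Pi)
\]
are smooth on $W_0$. The function $\mu$ is the sum of the squares of the small eigenvalues, so it vanishes exactly where $\dim\ker B|_{R_X}=\kappa$.

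\begin{lemma}\label{lem:curves}
There are smooth $\R^d$-valued maps $\gamma_i(t;X,q,w)$, $1\le i\le n$, defined for $(X,q)\in W_0$, $w\in R_X$ and $t$ near $0$, with the following property. If $\mu(X,q)=0$ and $B(X,q)w=0$, then
\[
\gamma_i(0)=x_i,\qquad\gamma_i'(0)=w_i,
\]
and every $\gamma_i(t)$ is a singular point of $q$.
\end{lemma}

\begin{proof}
Fix $i$. For a constant vector $y\in\R^{nd}$, put $u=P_EP_i\Pi y$. By Lemma \ref{lem:B}, $\hat u$ is a smooth vector field on $W_0$. It depends smoothly on $y$.

At a point of $W_0\cap W^\circ$, write $\Pi=\sum_\nu\Pi_\nu$, where $\nu$ runs over the distinct small eigenvalues. Then $u$ is the sum of the vectors $u^\nu=P_EP_i\Pi_\nu y\in E_X$. These satisfy $\norm{u^\nu}\le\norm y$ and, by Lemma \ref{lem:B}, $Bu^\nu=\nu u^\nu$. Each small eigenvalue has absolute value at most $\sqrt\mu$. Summing over the small eigenvalues $\lambda$ with multiplicity, Lemma \ref{lem:eig} gives
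\[
|d\mu(\hat u)|\le\sum_{\lambda}\sum_\nu2|\lambda|\,C\,|\nu-\lambda|\,\norm y\le4\kappa^2C\,\norm y\,\mu .
\]
The two outer expressions are continuous on $W_0$, so the inequality between them holds on all of $W_0$.

By Gronwall's inequality, an integral curve of $\hat u$ that starts in $\{\mu=0\}$ stays there. On this set $B\Pi=0$, so $Bu=0$ and $\hat u=(u,0)$. Along such a curve, therefore, the polynomial $q$ is constant, and the points of $X$ move within its singular set.

It remains to choose $y$. The operator $1-P_RP_i$ is invertible on $R_X$: if $P_RP_iy=y$, then $\norm{P_iy}=\norm y$, so $y$ is supported in one block and is zero. Given initial data $(X,q,w)$, set
\[
y=(1-P_RP_i)^{-1}w\in R_X .
\]
Let $\gamma_i(t)$ be the $i$-th point of the configuration at time $t$ on the corresponding integral curve from $(X,q)$. It is smooth in $t$ and the initial data. If $\mu(X,q)=0$ and $Bw=0$, then $By=0$ by Lemma \ref{lem:B}, and so $\Pi y=y$ at the initial point. At that point
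\[
P_iu=P_i(1-P_R)P_iy=P_i(1-P_RP_i)y=P_iw ,
\]
which says that $\gamma_i'(0)=w_i$.
\end{proof}

Each of the $n$ flows in this proof stays over $Z$. But we keep only the $i$-th point of the $i$-th flow, and the resulting configuration $(\gamma_1(t),\dots,\gamma_n(t))$ leaves $Z$ in the normal direction $w$. This is how we reach general configurations.

\subsection{Proof of Theorem \ref{thm:move}}

Let $\Omega=\{(X,w):X\in Z,\ w\in R_X,\ \norm w=1\}$, a manifold of dimension $nd-1$. For $\zeta=(X,w)\in\Omega$, consider the linear map
\[
L_X\to R_X,\qquad q\mapsto B(X,q)w .
\]
By \eqref{eq:E}, its kernel has dimension at least $e$. On a small open set $\Omega'\subset\Omega$ where its rank is constant, we can therefore choose a smooth family $q(\zeta,\beta)$ of elements of the kernel that is linear and injective in $\beta\in\R^e$.

Choose $(\zeta_0,\beta_0)\in\Omega'\times\R^e$ at which $\dim\ker B(X,q(\zeta,\beta))|_{R_X}$ is least. This dimension is positive, because the kernel contains $w$. It is upper semicontinuous, and hence constant near $(\zeta_0,\beta_0)$. Apply Lemma \ref{lem:curves} around the corresponding point of $W$. Its two hypotheses hold for all $(\zeta,\beta)$ near $(\zeta_0,\beta_0)$. We obtain a smooth map of $nd+e$ variables,
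\[
\Phi(t,\zeta,\beta)=\big(\gamma(t,\zeta,\beta),\,q(\zeta,\beta)\big),\qquad\gamma=(\gamma_1,\dots,\gamma_n),
\]
with $q\in L_\gamma$, and with $\gamma=X$ and $\partial_t\gamma=w$ at $t=0$. Since $w\ne0$, some $\gamma_i$ is nonconstant in $t$. So \emph{every polynomial in the image of $\Phi$ has infinitely many singular points}.

We claim that at $(t,\zeta_0,\beta_0)$, for small $t>0$, the map $\gamma$ is a submersion and $\Phi$ is an immersion. Take local coordinates $(\xi,\eta)\in\R^{nd-j}\times\R^j$ on $\R^{nd}$ with $Z=\{\eta=0\}$. Then $\eta(\gamma)=t\chi$, where $\chi$ is smooth and equals $d\eta(w)\ne0$ at $t=0$. The map
\[
\Psi=\big(t|\chi|,\ \xi(\gamma),\ \chi/|\chi|\big)\in\R\times\R^{nd-j}\times\mathbb S^{j-1}
\]
is smooth across $t=0$. For $t>0$ it is $\gamma$ written in polar coordinates around $Z$. At $t=0$ its first component vanishes and has nonzero $t$-derivative. Its other components are then $(\xi(X),d\eta(w)/|d\eta(w)|)$, which is independent of $\beta$ and is a local diffeomorphism in $\zeta$. So at $t=0$ the differential of $\Psi$ is onto, and its kernel consists of the $\beta$-directions. The differential of $q$ is injective on those directions. Hence $\Psi$ is a submersion and $(\Psi,q)$ is an immersion at $t=0$. Both properties persist for small $t>0$, which proves the claim.

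Near such a point $\gamma$ is an open map, so it takes a free value by Lemma \ref{lem:input}. Near a point where it does, $\Phi$ is an immersion into $\mathcal W$. Both manifolds have dimension $nd+e$, so the image of $\Phi$ contains a nonempty open subset of $\mathcal W$. This contradicts Lemma \ref{lem:input}. \qed

\begin{remark}\label{rem:trope}
The theorem is false for indefinite nodes. Let $d=3$ and $m=4$, and take $p=f_2^2+f_1f_3$, where $f_i$ has degree $i$ and the three surfaces $f_i=0$ meet transversally in six real points. These points are nondegenerate singular points of $p$, and they are pairwise free by the argument of Lemma \ref{lem:seedfacts}(a). Choosing a plane, a conic in it, six points on the conic, and then the quartic gives a family of dimension $3+5+6+15=N-6$. So this family fills $\mathcal S$, and the six nodes remain coplanar under every small deformation that preserves them.
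\end{remark}

\section{Nonnegative Polynomials with Zeros in General Position}\label{sec:pah}

In this section $K\subset\R^d$ is a compact set with nonempty interior. When $m$ is even we also allow $K=\R^d$.

\subsection{Round Polynomials and Seeds}

We say that $p\in V$ is \emph{round on $K$ with zero set $G$} if $G$ is a finite subset of the interior of $K$, each point of $G$ is a solitary node of $p$, and $p>0$ on $K\setminus G$. When $K=\R^d$ we also require the degree $m$ part of $p$ to be positive away from the origin. The term ``round'' and the following perturbation principle are adapted from \citet{reznick}.

\begin{lemma}\label{lem:round}
Let $p$ be round on $K$ with zero set $G$, and let $g\in V$ be close enough to $p$. Suppose that the values of $g$ at its critical points near $G$ are nonnegative. Then $g$ is round on $K$, and its zero set consists of those critical points at which the value is $0$.
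\end{lemma}

\begin{proof}
Choose disjoint closed balls in the interior of $K$, centered at the points of $G$, on which $\nabla^2p$ is positive definite. If $g$ is close to $p$, then $\nabla^2g$ is positive definite on each ball, and the critical point is the unique minimum of $g$ there. On the rest of $K$, the function $p(x)/(1+|x|^2)^{m/2}$ has a positive lower bound, so $g$ is positive there.
\end{proof}

The \emph{order} of a finite set is the least $k$ such that every function on the set is the restriction of a polynomial of degree at most $k$.

\begin{definition}
A \emph{seed} on $K$ is a pair $(p,X)$, where $p$ is round on $K$ with zero set $G$, and $X\subset G$ satisfies the following conditions.
\begin{itemize}
\item[(S1)] Some $g\in V$ vanishes on $X$ and is positive on $G\setminus X$.
\item[(S2)] The order of $X$ is at most $m$.
\item[(S3)] At each point of $X$, the gradients of the polynomials of degree at most $m-1$ that vanish on $X$ span $\R^d$.
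\end{itemize}
The \emph{size} of the seed is $|X|$, and its \emph{order} is that of $X$.
\end{definition}

\begin{lemma}\label{lem:seedfacts}
Let $(p,X)$ be a seed on $K$.
\begin{itemize}
\item[(a)] The configuration $X$ is pairwise free.
\item[(b)] For every nonempty $Y\subset X$, the pair $(p,Y)$ is a seed.
\item[(c)] Let $(p',X')$ be a seed on a compact set $K'\subset\R^{d'}$ for the same $m$, and let $K$ be compact. If the two orders sum to at most $m$, then $(p(x)+p'(x'),\,X\times X')$ is a seed on $K\times K'$, of order at most that sum.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The evaluations are independent by (S2), and the case of one point is clear. For $a\ne b$, choose an affine function $h$ with $h(x_a)=1$ and $h(x_b)=0$. If $f$ is as in (S3), then $fh\in I_X$ has gradient $\nabla f(x_a)$ at $x_a$ and gradient $0$ at $x_b$. Exchanging $a$ and $b$, we see that elements of $I_X$ have arbitrary gradients at these two points.

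(b) Only (S1) needs proof. By (S2), some $h\in V$ equals $0$ on $Y$ and $1$ on $X\setminus Y$. Use $g+\varepsilon h$ with $\varepsilon>0$ small.

(c) The sum is round with zero set $G\times G'$. For (S1) use $g(x)+g'(x')$. For (S2) multiply Lagrange polynomials of the two factors. For (S3) use the polynomials supplied by each factor.
\end{proof}

\begin{proposition}\label{prop:seeds}
For all $d\ge2$ and $m\ge4$ there is a seed on $K$ of size at least $n_0=\lfloor(N-1)/(d+1)\rfloor$.
\end{proposition}

\begin{proof}
For compact $K$ it suffices to construct a seed on every sufficiently large cube $[-\rho,\rho]^d$, with zero set in a bounded set independent of $\rho$. Indeed, after an affine change of coordinates the interior of $K$ contains that bounded set, and we then take $\rho$ so large that the cube contains $K$.

Let $k=\lfloor m/2\rfloor$ and $f(t)=t(t-1)\cdots(t-k+1)$. The classical grid polynomial
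\[
p(x)=f(x^{(1)})^2+\dots+f(x^{(d)})^2
\]
\citep[compare][]{clr} is round on every large cube, with zero set $G=\{0,\dots,k-1\}^d$. It is round on $\R^d$ if $m$ is even. Put
\begin{equation}\label{eq:grid}
X=\{\alpha\in G:\ \alpha^{(1)}+\dots+\alpha^{(d)}\le m-1\}.
\end{equation}
Condition (S1) holds with $g(x)=\prod_{a=0}^{m-1}(x^{(1)}+\dots+x^{(d)}-a)$. For $\alpha\in X$, the polynomial $\prod_i\binom{x^{(i)}}{\alpha^{(i)}}$ has degree at most $m-1$. It equals $1$ at $\alpha$, and vanishes at each grid point that is not coordinatewise at least $\alpha$. This triangularity gives (S2). The polynomials $f(x^{(i)})$ give (S3).

So $(p,X)$ is a seed. Section \ref{app:count} shows that $|X|\ge n_0$ except for eight pairs $(d,m)$, all with $m$ odd. Section \ref{app:small} constructs seeds for those pairs.
\end{proof}

\subsection{The Positive Alexander--Hirschowitz Theorem}

\begin{theorem}\label{thm:pah}
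Let $d\ge2$, $m\ge4$ and $n\ge1$ satisfy
\[
n(d+1)<\binom{d+m}{d},\qquad(d,m,n)\ne(2,6,9),\ (3,4,8).
\]
Let $K\subset\R^d$ be compact with nonempty interior, or let $K=\R^d$ with $m$ even. Then there is a nonempty open set $\mathcal U\subset\R^{nd}$ of free configurations in the interior of $K$ with the following property. For every $X\in\mathcal U$, some polynomial of degree at most $m$ is nonnegative on $K$, vanishes in $K$ exactly at the points of $X$, and has a positive definite Hessian at each of them.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:seeds} and Lemma \ref{lem:seedfacts}, there is a seed $(p,X)$ of size $n$, and $X$ is pairwise free. Let $G$ be the zero set of $p$, and form the manifold $\mathcal S$ of Section \ref{sec:nodemap} for the nodes in $X$.

We first remove the zeros outside $X$. The polynomial $g$ of (S1) lies in $I_X$, so there is a curve $p_t$ in $\mathcal S$ with $p_0=p$ and velocity $g$ at $t=0$. For $x\in G\setminus X$, the critical value of $p_t$ near $x$ has derivative $g(x)>0$ at $t=0$. By Lemma \ref{lem:round}, for small $t>0$ the polynomial $p_t$ is round on $K$ with zero set $\tau(p_t)$. This configuration is still pairwise free.

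Fix such a $t$. By Lemma \ref{lem:round} again, every $q$ in some neighborhood of $p_t$ in $\mathcal S$ is round on $K$ with zero set $\tau(q)$. By Theorem \ref{thm:move}, that neighborhood contains a $q$ with $\tau(q)$ free. There $\tau$ is a submersion, and it maps a small neighborhood of $q$ onto the required open set $\mathcal U$.
\end{proof}

\begin{remark}
For $d\ge2$ and $m\ge4$, the range of $n$ cannot be enlarged. If $n(d+1)\ge N$ and $X$ is general, then by Theorem \ref{thm:ah} the space $L_X$ is zero or is spanned by a square. For $(2,6,9)$ it has dimension $1$, and is spanned by the square of the cubic through $X$. For $(3,4,8)$ it has dimension $3$, and is spanned by the products of two quadrics through $X$. In each case no member of $L_X$ has a Hessian of rank $d$ at a point of $X$.
\end{remark}

\section{Applications of the Positive Interpolation Theorem}\label{sec:app}

\subsection{Maximum Likelihood Thresholds}

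\begin{theorem}\label{thm:mlt}
Let $d,m\ge1$, and let $s(d,m)$ and $r(d,m)$ be given by \eqref{eq:rs}. Draw $n\ge1$ independent observations from a distribution on $\Delta^d$ with an almost everywhere positive density, for example from any member of the family \eqref{eq:family}. The probability that the MLE exists in the compositional exponential family of degree $m$ is
\begin{itemize}
\item[(a)] zero, if $n<s(d,m)$;
\item[(b)] strictly between zero and one, if $s(d,m)\le n<r(d,m)$;
\item[(c)] one, if $n\ge r(d,m)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Proposition \ref{prop:mle} throughout. Write $k=\lfloor m/2\rfloor$, $s=s(d,m)$ and $r=r(d,m)$.

\emph{Failure for $n<s$.} A nonzero polynomial of degree at most $k$ vanishes on the sample. Its square shows that the MLE does not exist.

\emph{Existence with positive probability for $n\ge s$.} Existence is an open condition, and is preserved by adding observations. So it suffices to find one sample of size $s$ for which the MLE exists. We use the Gaussian cubature nodes of \citet{bsx}. Let $\varphi:[0,1]^d\to\R^d$ be given by the elementary symmetric polynomials, multiplied by a positive constant so small that the image lies in $\Delta^d$. The image has nonempty interior. For $p\in V$, the symmetric polynomial
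\[
p(\varphi(t))\prod_{a<b}(t_a-t_b)^2
\]
has degree at most $m+2d-2\le2(k+d)-1$ in each variable. Its integral over $[0,1]^d$ is therefore computed exactly by the product Gauss rule with $k+d$ nodes in each variable. Only tuples of distinct nodes contribute, and up to order there are $\binom{k+d}{d}=s$ of them. Take their images under $\varphi$ as the sample. If $p\ge0$ on $\Delta^d$ and $p$ vanishes on this sample, then the integral is zero. So $p$ vanishes on the image of $\varphi$, and $p=0$.

\emph{Almost sure existence for $n\ge r$.} Almost surely the observations are distinct interior points, forming a configuration $X$. A nonnegative $p\in V$ vanishing on them lies in $L_X$. If $m=1$, this forces $p=0$. If $m\ge4$, then $L_X=0$ almost surely by Theorem \ref{thm:ah}. If $m=2$ or $3$, the restriction of $p$ to the line through two interior zeros has two double roots, and so vanishes. The interior zeros of $p$ therefore form a convex set. Almost surely this set contains $d+1$ affinely independent points, and so $p=0$.

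\emph{Failure with positive probability for $n<r$.} We have $r=s$ if $d=1$, if $m\le3$, if $m=4$ and $d\le4$, and if $(d,m)=(2,6)$. In those cases the first step applies. In every other case, $n<r$ implies Assumption \ref{ass}. Theorem \ref{thm:pah} with $K=\Delta^d$ then gives a nonempty open set of samples for which the MLE does not exist.
\end{proof}

Proposition \ref{prop:mle} allows observations on the boundary. So a data set containing $r(d,m)$ general observations without zero parts has an MLE, whatever zeros occur in its other observations.

\subsection{Moment Problems and Faces of the Nonnegative Cone}

Let $K$ be as in Section \ref{sec:pah}. The \emph{moment cone} of $K$ consists of the functionals on $V$ given by integration against positive measures on $K$. The affine cone over the $n$-th secant variety of the Veronese variety is the Zariski closure of the set of linear combinations of $n$ point evaluations.

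\begin{corollary}
In the setting of Theorem \ref{thm:pah}, let $X\in\mathcal U$.
\begin{itemize}
\item[(a)] A positive measure supported on $X$ is the only positive measure on $K$ with its moments of degree at most $m$.
\item[(b)] The polynomials in $V$ that are nonnegative on $K$ and vanish on $X$ form a face of dimension $N-n(d+1)$ of the nonnegative cone.
\end{itemize}
Moreover, for all $d\ge2$ and $m\ge4$, the cone over every proper secant variety of the Veronese variety is the Zariski closure of a set of boundary points of the moment cone.
\end{corollary}

\begin{proof}
Let $p$ be the round polynomial with zero set $X$ constructed in the proof of Theorem \ref{thm:pah}. A measure with the same moments integrates $p$ to zero, and so is supported on $X$. Its weights are determined because the evaluations at $X$ are independent. This proves (a). The face in (b) lies in $L_X$, and by Lemma \ref{lem:round} it contains a neighborhood of $p$ in $L_X$.

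By Terracini's lemma and Theorem \ref{thm:ah}, the $n$-th secant variety is proper exactly when $n<r(d,m)$. As in the last step of the proof of Theorem \ref{thm:mlt}, either a square or Theorem \ref{thm:pah} then provides a nonzero nonnegative polynomial vanishing on each configuration in some nonempty open set. Positive combinations of the evaluations at such a configuration lie on the boundary of the moment cone. The points and weights range over an open set, so these combinations are Zariski dense in the cone over the secant variety.
\end{proof}

For even $m$ and $K=\R^d$, the formula in (b) was proved by \citet{bik} for all general configurations with $n\le s(d,m)-d-1$. Here it holds on an open set for all $n$ in the range of Theorem \ref{thm:pah}. When $n\ge s(d,m)$ and $X\in\mathcal U$ is general, the face contains no nonzero sum of squares.

\section{Discussion}

For the compositional exponential family, the maximum likelihood threshold agrees with its algebraic upper bound in every degree other than three. In degree three, convexity of the set of interior zeros lowers it to $d+1$. Two statistical questions remain. Theorem \ref{thm:mlt} does not estimate the probability of existence between the two thresholds, and failure just below $r(d,m)$ may be rare. It also does not treat sampling schemes concentrated on the faces of the simplex.

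The proof of Theorem \ref{thm:move} uses nothing about polynomials beyond smoothness and Lemma \ref{lem:input}. The method therefore applies to other finite-dimensional spaces of smooth functions once that lemma and a starting configuration are available. A natural candidate is the space of all spherical harmonics of bounded degree, which defines the directional models of \citet{beran}.

\appendix

\section{Supplementary Proofs}\label{app}

\subsection{The Size of the Grid Seed in Proposition \ref{prop:seeds}}\label{app:count}

Let $A$ be the size of the set \eqref{eq:grid}, and put $c=m-k$. From the nonnegative integer vectors with sum at most $m-1$, discard those having a coordinate at least $k$. This gives
\[
A\ge\binom{d+m-1}{d}-d\binom{d+c-1}{d}=\frac{mN}{d+m}\left(1-d\prod_{i=0}^{d-1}\frac{c+i}{m+i}\right).
\]
The right side is at least $N/(d+1)$ exactly when
\[
\psi(d,m):=\frac{m(d+1)}{m-1}\prod_{i=0}^{d-1}\frac{c+i}{m+i}\le1 .
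\]
The function $\psi$ is nonincreasing in $d$. Indeed,
\[
\frac{\psi(d+1,m)}{\psi(d,m)}=\frac{(d+2)(c+d)}{(d+1)(m+d)},
\]
and the denominator exceeds the numerator by $(d+1)k-c-d\ge d(k-1)-1\ge0$. Next,
\[
\psi(2,2k)=\frac{3k(k+1)}{4k^2-1}\le1\quad(k\ge4),\qquad
\psi(2,2k+1)=\frac{3(k+2)}{4k}\le1\quad(k\ge6).
\]
For the other degrees we have
\begin{gather*}
\psi(4,4)=\tfrac{20}{21},\qquad\psi(9,5)=\tfrac{25}{26},\qquad\psi(3,6)=\tfrac67,\\
\psi(4,7)=\tfrac{35}{36},\qquad\psi(3,9)=\tfrac{21}{22},\qquad\psi(3,11)=\tfrac{56}{65}.
\end{gather*}
Fourteen pairs remain, and a direct count settles six of them:
\[
\begin{array}{c|cccccc}
(d,m)&(2,4)&(3,4)&(7,5)&(8,5)&(2,6)&(2,11)\\\hline
n_0&4&8&98&142&9&25\\
A&4&8&99&163&9&25
\end{array}
\]

\subsection{Seeds for the Eight Remaining Pairs}\label{app:small}

We construct seeds of the following sizes:
\[
\begin{array}{c|cccccccc}
(d,m)&(2,5)&(2,7)&(2,9)&(3,5)&(4,5)&(5,5)&(6,5)&(3,7)\\\hline
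n_0&6&11&18&13&25&41&65&29\\
\text{size}&6&11&20&13&25&50&75&33
\end{array}
\]
Each construction works on any given large cube, and its zeros stay in a fixed bounded set. We identify $\R^2$ with $\C$ and write $w=|w|e^{i\vartheta}$. In the first four cases $X=G$, so (S1) holds with $g=0$.

\subsubsection{Three Planar Seeds}

Let $l\ge3$ be odd. Let $\phi$ be a real polynomial of degree at most $m$ with no odd-degree term below $t^l$, and write $\phi(t)=a(t^2)+t^lb(t^2)$. Then
\[
p(w)=a(|w|^2)+\re(w^l)\,b(|w|^2)=\frac{1+\cos l\vartheta}2\,\phi(|w|)+\frac{1-\cos l\vartheta}2\,\phi(-|w|)
\]
belongs to $V$. Suppose that $\phi\ge0$ on $[-\rho,\rho]$, and that its nonzero roots there are double roots $t_1,\dots,t_h$ with distinct absolute values. Then $p\ge0$ for $|w|\le\rho$. Its zeros in the punctured disk are the $lh$ products of a root $t_a$ with an $l$-th root of unity. At such a zero the Hessian in polar coordinates is diagonal, with positive entries $\phi''(t_a)$ and $l^2\phi(-t_a)/2$. If $\phi$ has a double root at $0$, then the origin is one more solitary node.

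We use polynomials of the form $(1+\varepsilon t)\prod_a(1-u_at)^2$. They are nonnegative on any given interval once $\varepsilon>0$ is small.
\begin{itemize}
\item For $m=5$, take $l=3$ and $(u_1,u_2)=(1+\varepsilon/2,-1)$. The linear term vanishes. We obtain $6$ zeros, close to the vertices of a regular hexagon.
\item For $m=7$, take $l=5$ and multiply the preceding quintic by $t^2$. We obtain $11$ zeros, one of them at the origin.
\item For $m=9$, take $l=5$, $u_2=-1$ and $u_4=-2$. By expanding $\log\phi$, we see that the terms $t$ and $t^3$ vanish if $2\sum u_a=\varepsilon$ and $2\sum u_a^3=\varepsilon^3$. The implicit function theorem solves these equations with $u_1=1+2\varepsilon/3+O(\varepsilon^2)$ and $u_3=2-\varepsilon/6+O(\varepsilon^2)$. The $|u_a|$ are distinct, and we obtain $20$ zeros.
\end{itemize}

The zeros other than the origin lie on $l$ lines through the origin, with $h$ on each line. Given one of them, all the other zeros lie on a union of $(l-1)+(h-1)=m-2$ lines that avoid it. For the origin in the case $m=7$, two circles serve the same purpose. So the order is at most $m-2$, which gives (S2). Multiplying the Lagrange polynomial of a point by the affine functions vanishing at that point gives (S3).

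\subsubsection{A Quintic Seed in Dimension Three}

We start from the polygonal gravitational lens of \citet{mpw}. Let $\alpha=3/16$ and
\[
F(w)=w^3(|w|^2-1)-\alpha\bar w .
\]
With $y=|w|^2$, we have $wF(w)=y\,\big(e^{4i\vartheta}y(y-1)-\alpha\big)$. So $F$ has $13$ zeros: the origin, eight points with $e^{4i\vartheta}=-1$ and $y\in\{1/4,3/4\}$, and four points with $e^{4i\vartheta}=1$ and $y=(2+\sqrt7)/4$. The real Jacobian of $F$ is nonzero at each of them. At the origin this holds because $\alpha\ne0$, and elsewhere because $y\notin\{0,1/2,1\}$. Hence $|F|^2$ has $13$ solitary nodes and no other zero.

Now regard $y$ as a third coordinate, and put
\[
Q=|w|^2-y,\qquad f=y^3(y-1)^2+\alpha^2y-2\alpha(y-1)\re(w^4).
\]
The quintic $f$ equals $|F|^2$ on the paraboloid $Q=0$. Let $X$ consist of the $13$ corresponding points of the paraboloid. They are the origin and three horizontal squares, at heights that we call $y_1,y_2,y_3$.

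At a point of $X$ we have $\nabla f=-(\partial_yf)\nabla Q$, and $\partial_yf$ depends only on the height of the point. Choose a polynomial $h(y)$ of degree at most three taking these four values. Then $f+hQ$ is singular at every point of $X$, and its Hessian is positive definite on the tangent plane of the paraboloid there. For a large constant $M_0$, the quintic
\[
p_M=f+hQ+MQ^2
\]
with $M=M_0$ has solitary nodes on $X$, and so is positive on $U\setminus X$ for some open $U\supset X$. The same then holds for all $M\ge M_0$. On the compact complement of $U$ in the given cube, $f+hQ$ is positive wherever $Q=0$. So $p_M$ is round on the cube with zero set $X$ when $M$ is large.

Given a vertex of one of the squares, the other twelve points lie on three horizontal and two vertical planes that avoid it. For the origin, three horizontal planes suffice. This gives (S2). For (S3), let $H=(y-y_1)(y-y_2)(y-y_3)$. At a vertex of a square use $Q$, $yH$ and $\operatorname{Im}(w^4)$. At the origin use $Q$, $H\re w$ and $H\operatorname{Im}w$.

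\subsubsection{Four Product Seeds}

We apply Lemma \ref{lem:seedfacts}(b) and (c). In dimension one, the grid $\{0,\dots,k-1\}$ is a seed of size $k$ and order $k-1$.

Let $m=5$. No three points of the hexagonal seed are collinear. So five of its points form a seed of order at most $2$, and three of them form a seed of order $1$. The product of two five-point seeds has size $25$ and order at most $4$ in $\R^4$. Its product with the two-point grid has size $50$ in $\R^5$. Its product with the three-point planar seed has size $75$ in $\R^6$.

Let $m=7$. The planar seed has size $11$ and order at most $5$. Its product with the three-point grid has size $33$ in $\R^3$. This completes the proof of Proposition \ref{prop:seeds}. \qed

\begin{thebibliography}{99}

\bibitem[Aitchison(1986)]{aitchison}
Aitchison, J. (1986). \emph{The Statistical Analysis of Compositional Data}. Chapman and Hall.

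\bibitem[Alexander and Hirschowitz(1995)]{ah}
Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4, 201--222.

\bibitem[Ballico(2005)]{ballico}
Ballico, E. (2005). On the weak non-defectivity of Veronese embeddings of projective spaces. \emph{Cent. Eur. J. Math.} 3, 183--187.

\bibitem[Barndorff-Nielsen(1978)]{bn}
Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Beran(1979)]{beran}
Beran, R. (1979). Exponential models for directional data. \emph{Ann. Statist.} 7, 1162--1178.

\bibitem[Berens et~al.(1995)]{bsx}
Berens, H., Schmid, H.~J. and Xu, Y. (1995). Multivariate Gaussian cubature formulae. \emph{Arch. Math.} 64, 26--32.

\bibitem[Bernstein et~al.(2023)]{bgt}
Bernstein, D.~I., Gortler, S.~J. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.

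\bibitem[Blekherman et~al.(2015)]{bik}
Blekherman, G., Iliman, S. and Kubitzke, M. (2015). Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares. \emph{Int. Math. Res. Not.}; arXiv:1305.0642.

\bibitem[Blekherman and Sinn(2019)]{bs}
Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 303--324.

\bibitem[Chiantini and Ciliberto(2002)]{cc}
Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 151--178.

\bibitem[Chiantini et~al.(2017)]{cov}
Chiantini, L., Ottaviani, G. and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.} 369, 4021--4042.

\bibitem[Choi et~al.(1980)]{clr}
Choi, M.-D., Lam, T.-Y. and Reznick, B. (1980). Real zeros of positive semidefinite forms I. \emph{Math. Z.} 171, 1--26.

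\bibitem[di~Dio and Schm\"udgen(2018)]{dds}
di Dio, P.~J. and Schm\"udgen, K. (2018). The multidimensional truncated moment problem: Carath\'eodory numbers. \emph{J. Math. Anal. Appl.} 461, 1606--1638.

\bibitem[Gross and Sullivant(2018)]{gs}
Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

\bibitem[Harris(1986)]{harris}
Harris, J. (1986). On the Severi problem. \emph{Invent. Math.} 84, 445--461.

\bibitem[Li and Ahn(2022)]{liahn}
Li, B. and Ahn, J. (2022). Reproducing kernels and new approaches in compositional data analysis. arXiv:2205.01158.

\bibitem[Mao et~al.(1997)]{mpw}
Mao, S., Petters, A.~O. and Witt, H.~J. (1997). Properties of point mass lenses on a regular polygon and the problem of maximum number of images. arXiv:astro-ph/9708111.

\bibitem[Mella(2006)]{mella}
Mella, M. (2006). Singularities of linear systems and the Waring problem. \emph{Trans. Amer. Math. Soc.} 358, 5523--5538.

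\bibitem[Reznick(2007)]{reznick}
Reznick, B. (2007). On Hilbert's construction of positive polynomials. arXiv:0707.2156.

\bibitem[Uhler(2012)]{uhler}
Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} 40, 238--261.

\end{thebibliography}

\end{document}
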